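# Conformal Prediction with Linear Partitions: Exact Limits in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition Learning Conformal Prediction (PLCP) improves conditional coverage by learning $m$ groups, each with its own threshold. Its error bound is a dimension-free $O(m^{-1/2})$ plus an unquantified approximation gap. We determine this gap, and the resulting coverage error, for linear classifiers when the covariates are Gaussian in $\mathbb R^d$ and uncertainty depends on the distance from the center. With $e^{o(\sqrt d)}$ groups, PLCP converges to split conformal prediction. For $\ln m\asymp\sqrt d$ we give the exact limit. For smooth models and $\sqrt d\ll\ln m\ll d$, the best error is an explicit constant times $d/\ln^2m$. All three statements follow from one geometric theorem: asymptotically, a convex partition reveals no more about the radius than one observation corrupted by Gumbel noise. A linear classifier attains this bound.

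## 1 Introduction

Let $(X,Y)$ be a covariate and a label, and let $S=S(X,Y)$ be the conformity score of a pretrained model. A threshold $T(x)$ defines the prediction set $C(x)=\{y:S(x,y)\le T(x)\}$. Split conformal prediction takes $T$ constant and achieves coverage $1-\alpha$ on average. Coverage at every $x$ cannot be guaranteed nontrivially without assumptions (Vovk, 2012; Barber et al., 2021).

Kiyani, Pappas and Hassani (2024), henceforth KPH, measure the shortfall by
$$\mathrm{MSCE}=\mathbb E\big[(\Pr[Y\in C(X)\mid X]-(1-\alpha))^2\big].$$
Their method, PLCP, fits a classifier from a class $\mathcal H$ together with $m$ thresholds. With infinite data and unrestricted $\mathcal H$, they prove $\mathrm{MSCE}=O(m^{-1/2})$. Thus $O(\log(1/\varepsilon))$ bits of group label suffice for error $\varepsilon$. Their Remark B.2 asks for distribution-dependent impossibility results based on this quantization view.

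For a restricted class, their Corollary 3.12 adds an approximation gap $\lambda_{\mathcal H}$. One class they propose is linear classifiers, which they run with $d=100$ and $m=25$. With enough groups, this class approximates any continuous threshold. We ask how much each additional bit buys.

**Example.** Let $X\sim N(0,I_d)$ and $Y=X_1+\epsilon$. The noise is $N(0,1)$ if $|X|\le\sqrt d$ and $N(0,2)$ otherwise. Use the bounded score $2\Phi(|y-x_1|/\sqrt2)-1$, where $\Phi$ is the normal distribution function. This is the opening example of KPH, with a sphere as the boundary.

Two unrestricted groups give exact conditional coverage. We show that $e^{o(\sqrt d)}$ linear groups asymptotically give no improvement over one. At $\alpha=0.1$, coverage tends to about 96% inside the sphere and 84% outside, even with infinite data.

**Theoretical Contributions.** Let $G$ be standard Gumbel, so $\Pr[G\le w]=\exp(-e^{-w})$. Put
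$$Z_d=\frac{|X|^2-d}{\sqrt{2d}},\qquad \beta_d=\sqrt{2/d}\,\ln m .$$
We prove that, asymptotically, a threshold built on any $m$ convex cells can be simulated from the noisy observation $\beta_dZ_d+G$. This gives the following errors for PLCP with hard assignments.

| Number of groups | MSCE |
|---|---|
| $\ln m\ll\sqrt d$ | tends to that of split conformal |
| $\beta_d\to\beta\in(0,\infty)$ | tends to that of the score quantile given $\beta Z+G$, with $Z\sim N(0,1)$ |
| $\sqrt d\ll\ln m\ll d$, smooth model | $\big(\frac{\pi^2}{12}\Gamma+o(1)\big)\,d/\ln^2m$ |

Here $\Gamma$ is an explicit constant of the model. In the last regime, error $\varepsilon$ costs $\Theta(\sqrt{d/\varepsilon})$ bits, and no other training objective or convex partition improves the constant. We also give lower bounds for soft assignments.

**Algorithmic Contributions.** An explicit linear partition attains the last two rows with polynomially many calibration points and has finite-sample marginal validity.

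### 1.1 Related Work

**Conditional Coverage.** Areces et al. (2024) and Duchi (2025) study the sample complexity of weighted coverage. Chen and Li (2026) and Bao et al. (2026) reduce MSCE by changing the training objective. The obstruction here is one of approximation, so it persists for every sample size and objective.

**Approximation on Convex Cells.** In fixed dimension, piecewise constants on $m$ convex cells approximate twice differentiable functions with squared error $O(m^{-4/(d+1)})$, and this order is optimal in general (Davydov, 2012; Davydov et al., 2020). That expression tends to one throughout our range $\ln m=o(d)$.

**Gaussian Polytopes.** The closest result is by De, Nadimpalli and Servedio (2024). They show that $2^{\Theta(\sqrt d)}$ halfspaces are necessary and sufficient to approximate the ball of Gaussian measure $1/2$ to constant accuracy. The underlying random polytope goes back to Nazarov (2003), and our construction is a variant of it. Hoehner and Kur (2025) prove that random caps are asymptotically optimal for antipodal partial sphere coverings with $e^{o(\sqrt d)}$ caps. Chernozhukov, Chetverikov and Kato (2015) use a monotonicity property of the density of a Gaussian maximum, a first-order relative of our inequalities.

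The new step here is a descent through faces of every fixed codimension. It yields complete monotonicity, and hence a sharp converse for all convex partitions and all losses at once. It also gives the exact limiting error in the ball approximation problem (Corollary B.1).

## 2 Algorithm

**Preliminaries and Notations.** Put $\tau=1-\alpha\in(0,1)$. Scores lie in $[0,1]$, with continuous conditional distribution function $F(\cdot\mid x)$ and $\tau$-quantile $q(x)$. With infinite data, PLCP minimizes
$$\mathbb E\sum_{i=1}^m h^i(X)\,\ell_\alpha(t_i,S),\qquad \ell_\alpha(t,s)=\alpha(t-s)_++\tau(s-t)_+,$$
over $h\in\mathcal H$ and thresholds $t_i$, which may be taken in $[0,1]$. It uses $T=t_i$ with probability $h^i(X)$. In the linear class, $h$ is the softmax of $m$ affine functions, called logits.

A *hard $m$-rule* is a threshold that is constant on each cell of a partition of $\mathbb R^d$ into at most $m$ convex sets. It is *linear* if the cell is the index of the largest of at most $m$ logits, with ties going to the smallest index. Oblique trees and nearest-prototype rules are also hard rules. An *$m$-rule* is a random hard $m$-rule, drawn independently of the test point.

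Every softmax rule is a mixture of hard linear rules: add independent Gumbel variables to the logits and take the largest (Yellott, 1977). Conversely, hard linear rules are almost-everywhere limits of softmax rules. The objective therefore has the same infimum over both.

Define
$$\psi_{\rm pin}(x,t)=\int_{q(x)}^t(F(s\mid x)-\tau)\,ds,\qquad \psi_{\rm cov}(x,t)=(F(t\mid x)-\tau)^2 .$$
Then $\Delta(T)=\mathbb E\psi_{\rm pin}(X,T)$ is the excess pinball loss. The quantity $D(T)=\mathbb E\psi_{\rm cov}(X,T)$ equals the MSCE of a hard rule and bounds that of a soft rule from above.

Let $\Delta_d^*$ be the infimum of $\Delta$ over linear rules. Rounding $q$ to a grid shows that
$$\Delta_d^*-1/m\le\lambda_{\mathcal H}\le\Delta_d^* .$$
A sequence of $m$-rules is *asymptotically optimal* if $\Delta(T_d)\le(1+o(1))\Delta_d^*$. Throughout, $m=m_d$ and $d\to\infty$.

**Algorithmic Principles.** The largest of $r$ independent Gaussian projections of $x$ equals $|x|$ times a variable with relative fluctuations of order $1/\ln r$. The relative fluctuations of $|X|$ have order $1/\sqrt d$. The maximum therefore becomes informative when $\ln r\asymp\sqrt d$.

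**The Algorithm.** We round this maximum and calibrate separately at each rounded value.

> **Algorithm 1.** Input: $n$ i.i.d. calibration points and a budget $m$.
>
> 1. Set $J=2d^2+1$, $r=\lfloor m/J\rfloor$ and $b=\Phi^{-1}(1-1/r)$.
> 2. Draw independent $v_1,\dots,v_r\sim N(0,I_d)$. Put $w_i(x)=\sqrt2\,(\langle v_i,x\rangle/b-\sqrt d)$.
> 3. Let the *level* $\widetilde Z(x)$ be the point of $d^{-1}\mathbb Z\cap[-d,d]$ nearest to $\widehat Z(x)=\max_iw_i(x)$.
> 4. At a level with $n_j$ calibration points, use their $\lceil\tau(n_j+1)\rceil$-th smallest score as the threshold. Use $1$ if this index exceeds $n_j$.

The output is a hard linear rule with $rJ\le m$ groups. To see this, let $z_1<\dots<z_{J-1}$ be the cut points between levels, and take the logits $j\,w_i(x)-(z_1+\dots+z_{j-1})$. The winning $i$ maximizes $w_i$, and level $j+1$ beats level $j$ exactly when $\widehat Z>z_j$.

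## 3 Theoretical Results

The proofs are in Appendix D. Our model satisfies the assumptions of KPH with constants independent of $d$.

**Assumption 3.1.** $X\sim N(0,I_d)$ and $\Pr[S\le s\mid X]=F(s\mid Z_d)$, where $F$ does not depend on $d$. Each $F(\cdot\mid z)$ is an $L$-Lipschitz increasing bijection of $[0,1]$. Its $\tau$-quantile $q(z)$ is not almost everywhere constant.

**Assumption 3.2 (used only when $\beta_d\to\infty$).** The density $f(s\mid z)$ is positive and jointly continuous on $(0,1)\times\mathbb R$, and $q$ has a bounded continuous derivative. We write $f_0(z)=f(q(z)\mid z)$.

The example satisfies Assumption 3.1 with $L=\sqrt2$. Changing its noise variance to $1+\Phi(Z_d)$ satisfies both assumptions.

### 3.1 Infinite data

The main step is geometric and needs neither assumption.

**Theorem 3.3 (Gumbel law).** Let $N=N_d$ satisfy
$$\liminf N/\sqrt d>0,\qquad N=o(d),\qquad \ln m\le(1+o(1))N .$$
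Let $R_d>0$, and let $T_d$ be $m$-rules with values in a fixed compact interval $I$. Let $\kappa_d(\rho,\cdot)$ be the law of $T_d$ at a uniform point of the sphere $|x|^2=R_d^2(1+\rho/N)$, defined arbitrarily for $\rho\le-N$.

Every subsequence has a further subsequence along which, for some Markov kernel $Q$ from $\mathbb R$ to $I$,
$$\iint\Psi(\rho,t)\,\kappa_d(\rho,dt)\,d\rho\ \longrightarrow\ \int\mathbb E\int\Psi(\rho,t)\,Q(\rho+G,dt)\,d\rho .$$
This holds for every $\Psi$ that is measurable in $\rho$, continuous in $t$, and satisfies $\int\sup_t|\Psi|\,d\rho<\infty$.

In the limit, the rule thus sees the radius $\rho$ only through $\rho+G$.

Call $\psi(z,t)$ a *loss* if it is bounded, measurable, and Lipschitz in $t\in[0,1]$ uniformly in $z$. Under Assumption 3.1, both $\psi_{\rm pin}$ and $\psi_{\rm cov}$ are losses. For $Z\sim N(0,1)$ independent of $G$, put
$$W=\beta Z+G,\qquad \mathcal R_\psi(\beta)=\inf_{t:\mathbb R\to[0,1]}\mathbb E\,\psi(Z,t(W)).$$
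Let $t_\beta(w)$ be the unique solution of $\mathbb E[F(t\mid Z)\mid W=w]=\tau$. The constant $t_0$ is the limiting split conformal threshold.

**Theorem 3.4.** Suppose Assumption 3.1 holds and $\beta_d\to\beta\in[0,\infty)$.

(a) For every loss, the infimum of $\mathbb E\psi(Z_d,T)$ over $m$-rules tends to $\mathcal R_\psi(\beta)$. So does the infimum over hard linear rules. The limit is positive for $\psi_{\rm pin}$ and $\psi_{\rm cov}$.

(b) Every asymptotically optimal sequence satisfies $\mathbb E\psi(Z_d,T_d)\to\mathbb E\psi(Z,t_\beta(W))$ for every loss. In particular,
$$D(T_d)\to\mathbb E\big[(F(t_\beta(W)\mid Z)-\tau)^2\big].\tag{1}$$
If $\beta=0$, then $T_d\to t_0$ in probability, so soft and hard solutions both have the limiting MSCE of split conformal.

For larger $m$ the error vanishes, but only logarithmically in $m$.

**Theorem 3.5.** Suppose both assumptions hold and $\sqrt d\ll\ln m\ll d$. Then
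$$\Delta_d^*\sim\lambda_{\mathcal H}\sim\frac{\pi^2}{24}\,\mathbb E[f_0(Z)q'(Z)^2]\,\frac d{\ln^2m}.$$
Every asymptotically optimal sequence satisfies
$$D(T_d)\sim\frac{\pi^2}{12}\,\Gamma\,\frac d{\ln^2m},\qquad \Gamma=\mathbb E[f_0(Z)^2q'(Z)^2].\tag{2}$$
The infimum of $D$ over all $m$-rules has the same asymptotics.

A lower bound on the MSCE of soft rules must use the objective, since randomizing between the empty and full sets gives exact coverage. The following converse to Proposition 3.5 of KPH does so.

**Proposition 3.6.** Consider any distribution as in Section 2 and any assignment $h$. If the thresholds minimize the population objective for that $h$, then
$$\Delta(T)^2\le\mathrm{MSCE}\cdot\operatorname{var}q(X).$$

Hence soft PLCP solutions have MSCE bounded away from zero in Theorem 3.4, and at least of order $d^2/\ln^4m$ in Theorem 3.5.

### 3.2 Finite data

**Corollary 3.7.** Work under the hypotheses of Theorem 3.4 or Theorem 3.5.

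(a) Any procedure that outputs a hard $m$-rule has MSCE at least $\mathcal R_{\psi_{\rm cov}}(\beta)-o(1)$, respectively $1-o(1)$ times the right side of (2). This holds uniformly over sample sizes and calibration sets.

(b) Suppose $\liminf\beta_d>0$. Algorithm 1 has marginal coverage at least $1-\alpha$ for every $n$. If $n\ge d^4$, its expected MSCE satisfies (1), respectively (2).

### 3.3 Coverage on Subgroups

KPH derive subgroup guarantees from the MSCE. Here subgroup coverage can be computed exactly in the limit. Let $A\subset\mathbb R$ have positive measure. Applying Theorem 3.4(b) to the loss $1_A(z)F(t\mid z)$ gives, for soft and hard solutions,
$$\Pr[Y\in C(X)\mid Z_d\in A]\to\mathbb E[F(t_\beta(W)\mid Z)\mid Z\in A].$$
Taking $\beta=0$ gives the figures in the example.

## A Remarks

**Remark A.1.** By affine invariance, the results hold for any nondegenerate Gaussian covariate, with Mahalanobis distance as the radius. Extra independent coordinates do not help, since they only randomize the rule.

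**Remark A.2.** The results are asymptotic and do not cover $\ln m\gtrsim d$. They do not restrict classifiers with nonlinear features. Given the single feature $|x|^2$, a monotone $q$ can be rounded to a grid, with MSCE at most $L^2/m^2$.

## B Additional Corollaries

**Corollary B.1.** Let $\beta_d\to\beta\in(0,\infty)$. Among intersections $K$ of $m$ halfspaces, the infimum of the Gaussian measure of $K\,\triangle\,\{|x|\le\sqrt d\}$ tends to
$$\inf_w\Pr\big[1\{Z\le0\}\ne1\{\beta Z+G\le w\}\big].$$

*Proof.* Partition the complement of $K$ by the first violated inequality. This makes $1_K$ a hard $(m+1)$-rule. Apply Theorem 3.4(a) to the loss $|t-1\{z\le0\}|$.

The Gumbel density is log-concave, so $\Pr[Z\le0\mid W=w]$ is nonincreasing in $w$. The optimal decision region is therefore a half-line, which gives the lower bound. By Lemma C.2, the polyhedra $\{\beta_d\widehat Z\le w\}$ attain it. ∎

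## C Additional Lemmas

We use three classical results.

- **Brascamp–Lieb (1976).** If a probability density on a convex set is proportional to $e^{-H}$ with $\nabla^2H\succeq cI$, $c>0$, then $\operatorname{var}\langle v,x\rangle\le|v|^2/c$.
- **Bernstein** (Feller, 1971, §XIII.4). If $(-1)^k\zeta^{(k)}\ge0$ on $(0,\infty)$ for every $k\ge0$, then $\zeta$ is the Laplace transform of a unique positive measure on $[0,\infty)$.
- **Normal maxima** (Pickands, 1968). For independent standard normal $g_i$ and $b=\Phi^{-1}(1-1/r)$, the variable $b(\max_{i\le r}g_i-b)$ converges to $G$ in law and in all moments as $r\to\infty$. Also $b^2\sim2\ln r$ and $\operatorname{var}G=\pi^2/6$.

**Lemma C.1.** Up to null sets, each cell of a partition of $\mathbb R^d$ into $m$ convex sets is a polyhedron with at most $m$ facets.

*Proof.* Discard cells with empty interior, and separate each remaining pair by a hyperplane. Each cell lies in the intersection of its halfspaces. These intersections have disjoint interiors, and the cells cover almost every point. ∎

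**Lemma C.2.** Suppose $\liminf\beta_d>0$ and $\ln m=o(d)$. There are variables $G_d$, independent of $X$ and converging to $G$ in law and in all moments, such that
$$\beta_d(\widehat Z-Z_d)-G_d\to0\quad\text{and}\quad\beta_d(\widetilde Z-Z_d)-G_d\to0\quad\text{in }L^2 .$$

*Proof.* Given $X$, the variables $g_i=\langle v_i,X\rangle/|X|$ are independent standard normal. Put $G_d=b(\max_ig_i-b)$. The variable $Z'=\sqrt2(|X|-\sqrt d)$ has bounded moments of every order, and direct computation gives
$$\beta_d(\widehat Z-Z_d)=\frac{2\ln m}{b^2}\,\frac{|X|}{\sqrt d}\,G_d-\frac{\ln m}{2d}\,Z'^2 .$$
Since $\ln r\sim\ln m$, the first claim follows, and $\mathbb E\widehat Z^4$ is bounded. The second follows from $|\widetilde Z-\widehat Z|\le(1+\widehat Z^2)/d$ and $\beta_d=o(d)$. ∎

## D Proofs of Section 3

### Proof of Theorem 3.3

We express a radial derivative of a cell's probability as a positive combination of probabilities on its facets. Iterating gives infinitely many sign conditions, which identify the Gumbel kernel.

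Rescale so that $R_d^2=d$. Pass to a subsequence along which $\sigma_d=d/(2N^2)\to\sigma\in[0,\infty)$. By a diagonal argument we may also assume that, for every $\varphi\in C(I)$, the functions $\kappa_d\varphi=\int\varphi(t)\,\kappa_d(\cdot,dt)$ converge weak-$*$ in $L^\infty(\mathbb R)$ to some $a_\varphi$. Put
$$\rho(x)=\frac{N(|x|^2-d)}d,\qquad U(\rho)=\sqrt{1+\rho^2},\qquad V(\rho)=U(\rho)+\frac{\sigma\rho^2}2 .$$
All statements below are for large $d$.

**Step 1: measures on faces.** For a closed polyhedron $K$ of dimension $d-j$, let $\gamma_K$ have density
$$(2\pi)^{-(d-j)/2}\exp\big(-|x|^2/2-U(\rho(x))\big)$$
with respect to volume on $K$. Write $|\gamma_K|$ for its mass, $P_K=\gamma_K/|\gamma_K|$, and $\mu_K\in K$ for the mean of $P_K$.

Apply Jensen's inequality, drop the factor $e^{-U}\le1$, and integrate over the affine hull of $K$. This gives
$$e^{|\mu_K|^2}\le\mathbb E_Ke^{\langle\mu_K,x\rangle}\le e^{|\mu_K|^2/2}/|\gamma_K| .$$
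Since $U''\ge0$ and $|U'|\le1$, the Hessian of $|x|^2/2+U(\rho(x))$ is at least $(1-2N/d)I_d\succeq I_d/2$. With Brascamp–Lieb, we find that $\xi=\langle\mu_K,x\rangle/(2N)$ satisfies
$$\theta_K:=\mathbb E_K\xi=\frac{|\mu_K|^2}{2N}\le\frac{\ln(1/|\gamma_K|)}N,\qquad \operatorname{var}_K\xi\le\frac{\theta_K}N .\tag{3}$$

**Step 2: a divergence identity.** Let $K_i$ be the facets of $K$, and let $\delta_i\ge0$ be the distance from $\mu_K$ to the affine hull of $K_i$. Let $\eta=\eta(\rho)$ be smooth, with $\eta$ and $\eta'$ of polynomial growth.

Apply the divergence theorem in $K$ to the field $(x-\mu_K)\,\eta\,e^{-|x|^2/2-U}$. Gaussian decay justifies this when $K$ is unbounded. The outward normal component of $x-\mu_K$ on $K_i$ is $\delta_i$, so
$$\int\Big[(d-j)\eta+\langle x-\mu_K,x\rangle\Big(\frac{2N}d(\eta'-U'\eta)-\eta\Big)\Big]d\gamma_K=\sum_i\frac{\delta_i}{\sqrt{2\pi}}\int\eta\,d\gamma_{K_i}.$$
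Substitute $\langle x-\mu_K,x\rangle=d+(d/N)\rho-2N\xi$ and divide by $2N|\gamma_K|$:
$$\mathbb E_K\big[\eta'-(U'+\sigma_d\rho)\eta+\theta_K\eta+e_K\big]=\sum_ic_{K,i}\,\mathbb E_{K_i}\eta ,\tag{4}$$
where
$$c_{K,i}=\frac{\delta_i|\gamma_{K_i}|}{2N\sqrt{2\pi}\,|\gamma_K|}\ge0,\qquad e_K=\Big(\xi-\theta_K-\frac j{2N}\Big)\eta+\Big(\frac\rho N-\frac{2N\xi}d\Big)(\eta'-U'\eta).$$

**Step 3: descent.** Say that a sequence of finite sums $\nu_d=\sum_Kw_KP_K$, with $w_K\ge0$, has *order $k$* if:

1. each $K$ has codimension less than $k$ and at most $m$ facets;
2. $\ln(1/|\gamma_K|)\le(k+o(1))N$, uniformly over the terms;
3. $\int(1+\rho^{2p})\,d\nu_d=O(1)$ for every integer $p\ge0$.

Define $A_k\eta=\eta'-V'\eta+k\eta$. We claim that if $\nu_d$ has order $k$, then some $\nu_d'$ of order $k+1$ satisfies
$$\int A_k\eta\,d\nu_d=\int\eta\,d\nu_d'+o(1)\qquad\text{for all }\eta\in C_c^\infty(\mathbb R).\tag{5}$$

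By (3), $k_d=\max(k,\max_K\theta_K)$ tends to $k$. Form the positive measure
$$\nu_d''=\sum_Kw_K\Big[(k_d-\theta_K)P_K+\sum_ic_{K,i}P_{K_i}\Big].$$
Again by (3),
$$\sum_Kw_K\mathbb E_K(\xi-\theta_K)^2=O(1/N),\qquad \sum_Kw_K\mathbb E_K\xi^2=O(1).$$
Since $N\to\infty$ and $N/d\to0$, Cauchy–Schwarz and condition 3 give $\sum_Kw_K\mathbb E_K|e_K|\to0$. Summing (4) therefore proves (5) with $\nu_d''$ in place of $\nu_d'$, for every $\eta$ allowed in Step 2. Taking $\eta=1+\rho^{2p}$ shows that $\nu_d''$ satisfies condition 3.

Obtain $\nu_d'$ by deleting the facet terms with $c_{K,i}<1/(mN)$. The deleted mass is $O(1/N)$, so (5) and condition 3 hold. Condition 1 holds because a facet of $K$ has no more facets than $K$.

It remains to check condition 2. A retained facet satisfies
$$\delta_i|\gamma_{K_i}|\ge|\gamma_K|/m\ge e^{-(k+1+o(1))N}.\tag{6}$$
Its affine hull is at distance at least $\delta_i-|\mu_K|$ from the origin, and $|\mu_K|=O(\sqrt N)$. If $\delta_i>N$, this gives
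$$\delta_i|\gamma_{K_i}|\le\delta_ie^{-\delta_i^2/8}\le Ne^{-N^2/8},$$
contradicting (6). So $\delta_i\le N$, and (6) gives condition 2 with $k+1$. This proves the claim.

**Step 4: starting from the cells.** Under $P_{\mathbb R^d}$, the variable $\rho$ has density $\tilde p_d$ proportional to
$$(1+\rho/N)^{d/2-1}e^{-(d/2N)\rho}\,e^{-U(\rho)},\qquad\rho>-N .$$
The factor before $e^{-U}$ is at most $e^{-\rho/N}\le e$ and tends to $e^{-\sigma\rho^2/2}$. By dominated convergence, $\tilde p_d$ tends in $L^1$ to a positive multiple of $e^{-V}$, and each of its moments is bounded.

Under $N(0,I_d)$ we have $\mathbb E\rho^2=2N^2/d$. Jensen's inequality gives
$$\ln(1/|\gamma_{\mathbb R^d}|)\le\mathbb E\,U(\rho)\le\sqrt{1+2N^2/d}=o(N).$$

Fix $\varphi\in C(I)$ with $0\le\varphi\le1$. First suppose that $T_d$ is hard, with value $t_K$ on the cell $K$. Put
$$\nu_d=\sum_K\varphi(t_K)\,\gamma_K/|\gamma_{\mathbb R^d}|,$$
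summing only over cells with $|\gamma_K|\ge|\gamma_{\mathbb R^d}|/(mN)$. The omitted mass is at most $1/N$. By Lemma C.1 and the preceding estimates, $\nu_d$ has order 1.

The operators $A_k$ preserve $C_c^\infty$, and $P_{\mathbb R^d}$ is rotation invariant. Applying (5) $k$ times therefore gives, for $0\le\eta\in C_c^\infty$,
$$\liminf_d\int(A_1\cdots A_k\eta)\,(\kappa_d\varphi)\,\tilde p_d\,d\rho\ge0 .$$
For a random rule the integral is an average, so for each $d$ some hard realization makes it no larger. The inequality thus holds for all $m$-rules. Passing to the limit,
$$\int(A_1\cdots A_k\eta)\,a_\varphi\,e^{-V}d\rho\ge0 .\tag{7}$$

**Step 5: complete monotonicity.** Since $e^{-V}A_k\eta=(k+\partial_\rho)(e^{-V}\eta)$, inequality (7) says that
$$(k-\partial_\rho)\cdots(1-\partial_\rho)\,a_\varphi\ge0$$
as a distribution. Put $u=e^\rho$ and $a_\varphi(\rho)=u\,\zeta_\varphi(u)$. For any $\chi$ we have $(k-u\partial_u)(u^k\chi)=-u^{k+1}\chi'$. By induction, the left side above equals $u^{k+1}(-1)^k\zeta_\varphi^{(k)}$.

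Nonnegative distributions are measures. All derivatives of $\zeta_\varphi$ are therefore measures, so $\zeta_\varphi$ has a smooth version. By Bernstein's theorem it is the Laplace transform of a positive measure.

Now $\zeta_\varphi+\zeta_{1-\varphi}=1/u$, which is the transform of Lebesgue measure. By uniqueness, the measure representing $\zeta_\varphi$ has a density $r_\varphi$ with values in $[0,1]$. Since $e^{-G}$ is standard exponential,
$$a_\varphi(\rho)=\int_0^\infty ue^{-us}r_\varphi(s)\,ds=\mathbb E\,r_\varphi\big(e^{-(\rho+G)}\big).$$

By uniqueness again, $\varphi\mapsto r_\varphi$ extends to a positive linear map $C(I)\to L^\infty$ with $r_1=1$. The Riesz theorem, applied on a countable dense rational subspace, gives a Markov kernel with $r_\varphi(e^{-w})=\int\varphi(t)\,Q(w,dt)$ almost everywhere.

This proves the theorem for $\Psi(\rho,t)=g(\rho)\varphi(t)$ with $g\in L^1$. Such products span a dense subspace of $L^1(\mathbb R;C(I))$, which completes the proof. ∎

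### Proof of Theorem 3.4

By Stirling's formula, the density $p_d$ of $Z_d$ tends to the normal density $p$ locally uniformly, and hence in $L^1$.

**Limit laws.** We claim that any sequence of $m$-rules has a subsequence along which
$$\mathbb E\psi(Z_d,T_d)\to\mathbb E\psi(Z,T)\quad\text{for every loss,}\tag{8}$$
where $Z\to W\to T$ is a Markov chain.

For $\beta>0$, apply Theorem 3.3 with $R_d^2=d$ and $N=\beta\sqrt{d/2}$, so that $\rho=\beta Z_d$.

For $\beta=0$, the same argument applies with any $\varepsilon>0$ in place of $\beta$. Fix a limit law using $\varepsilon=1$. Passing to further subsequences shows that this law factors through $\varepsilon Z+G$ for every $\varepsilon>0$. As $\varepsilon\to0$, the pair $(Z,\varepsilon Z+G)$ tends to $(Z,G)$ in total variation. So $T$ is independent of $Z$, which proves the claim.

**Part (a).** Conditioning on $W$ gives $\mathbb E\psi(Z,T)\ge\mathcal R_\psi(\beta)$. With (8), this is the lower bound.

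For the upper bound, a constant rule suffices when $\beta=0$. When $\beta>0$, the infimum defining $\mathcal R_\psi$ may be restricted to continuous $t$, by density in $L^1$. Lemma C.2 and the $L^1$ convergence of $p_d$ give
$$\mathbb E\psi(Z_d,t(\beta_d\widetilde Z))\to\mathbb E\psi(Z,t(W)).$$
Some realization of the directions does at least as well as this average, and it gives a hard linear rule.

Given $W$, the variable $Z$ has a positive density, so $q(Z)$ is not constant. For $\psi_{\rm pin}$ and $\psi_{\rm cov}$, the function $t\mapsto\mathbb E[\psi(Z,t)\mid W]$ is therefore positive and continuous on $[0,1]$. Hence $\mathcal R_\psi(\beta)>0$.

**Part (b).** By (a), each limit in (8) satisfies $\mathbb E\psi_{\rm pin}(Z,T)=\mathcal R_{\psi_{\rm pin}}(\beta)$. The conditional risk given $W$ has the strictly increasing derivative $\mathbb E[F(t\mid Z)\mid W]-\tau$. Thus $T=t_\beta(W)$ almost surely. All subsequential limits agree, which proves convergence. For the last assertion, use the loss $|t-t_0|$ and the Lipschitz property of $F$. ∎

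### Proof of Theorem 3.5

Consider the three losses $\psi_{\rm pin}$, $\psi_{\rm cov}$ and $\psi_{\rm pin}-\psi_{\rm cov}/(4L)$. Each vanishes at $t=q(z)$ and increases as $t$ moves away from $q(z)$. For the third, this holds because its derivative is $(F-\tau)(1-f/(2L))$.

Each is at most a constant times $(t-q(z))^2$. Locally uniformly in $z$,
$$\psi(z,t)=(\omega(z)+o(1))(t-q(z))^2\quad\text{as }t\to q(z),\tag{9}$$
with $\omega=f_0/2$, $f_0^2$ and $f_0/2-f_0^2/(4L)$ respectively. Put $C_\psi=\frac{\pi^2}6\mathbb E[\omega(Z)q'(Z)^2]$.

**Lower bound.** We show that every sequence of $m$-rules satisfies
$$\liminf\beta_d^2\,\mathbb E\psi(Z_d,T_d)\ge C_\psi .\tag{10}$$
Let $H_d(z)=\beta_d^2\,p_d(z)\,\mathbb E[\psi(z,T_d)\mid Z_d=z]$, and fix $B>1$. By translation invariance,
$$\beta_d^2\,\mathbb E\psi(Z_d,T_d)=\int\Big[\frac1{2B}\int_{-B}^BH_d(z_0+\rho/\beta_d)\,d\rho\Big]dz_0 .\tag{11}$$

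Fix $z_0$ with $q'(z_0)\ne0$. For a threshold $t$, let $t'$ be $\beta_d(t-q(z_0))/q'(z_0)$, clipped to $[-B,B]$. Uniformly over $|\rho|\le B$ and $t\in[0,1]$,
$$\beta_d\,|t-q(z_0+\rho/\beta_d)|\ge|q'(z_0)|\,|t'-\rho|-o(1).$$
Monotonicity and (9) then give, with the same uniformity,
$$\beta_d^2\,\psi(z_0+\rho/\beta_d,t)\ge\omega(z_0)q'(z_0)^2(t'-\rho)^2-o(1).$$

Apply Theorem 3.3 to the transformed rules $T_d'$, with
$$R_d^2=d+\sqrt{2d}\,z_0,\qquad N=(R_d^2/d)\ln m .$$
Its spheres are exactly $\{Z_d=z_0+\rho/\beta_d\}$. So the bracket in (11) has limit inferior at least $p(z_0)\omega(z_0)q'(z_0)^2s_B$, where
$$s_B=\mathbb E\operatorname{var}(\rho\mid\rho+G),\qquad\rho\sim\mathrm{Unif}[-B,B].$$

Given $\rho+G=w$, the variable $G$ is Gumbel conditioned on $[w-B,w+B]$. As $B\to\infty$, its variance tends to $\pi^2/6$ uniformly over $|w|\le B-\sqrt B$, an event whose probability tends to one. Thus $\liminf_Bs_B\ge\pi^2/6$. Fatou's lemma in (11), followed by $B\to\infty$, proves (10).

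**Upper bound.** Take $T_d=q(\widetilde Z-\mathbb EG/\beta_d)$. By Lemma C.2 and (9), the variable $\beta_d^2\psi(Z_d,T_d)$ converges in law to $\omega(Z)q'(Z)^2(G-\mathbb EG)^2$. Since $q'$ is bounded, it is dominated by a constant times $(\beta_d(\widetilde Z-Z_d)-\mathbb EG)^2$, which is uniformly integrable. Its mean therefore tends to $C_\psi$.

Choosing a realization of the directions shows that hard linear rules attain (10). As $\beta_d^2=2\ln^2m/d$, this gives the asymptotics of $\Delta_d^*$ and of $\inf D$. The difference between $\Delta_d^*$ and $\lambda_{\mathcal H}$ is at most $1/m=o(\beta_d^{-2})$.

**Optimal sequences.** Suppose $\beta_d^2\Delta(T_d)\to C_{\psi_{\rm pin}}$. Inequality (10) for the third loss gives $\limsup\beta_d^2D(T_d)\le C_{\psi_{\rm cov}}$. Together with (10) for $\psi_{\rm cov}$, this proves (2). ∎

### Proof of Proposition 3.6

Optimality of $t_i$ gives $\mathbb E[h^i(X)(F(t_i\mid X)-\tau)]=0$. With $\bar q=\mathbb Eq(X)$, it follows that $\mathbb E[(F(T\mid X)-\tau)(T-\bar q)]=0$. Monotonicity of $F$ now gives
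$$\Delta(T)\le\mathbb E[(F(T\mid X)-\tau)(T-q(X))]=\mathbb E[(F(T\mid X)-\tau)(\bar q-q(X))].$$
Condition on $X$ and apply Cauchy–Schwarz. ∎

### Proof of Corollary 3.7

Part (a) holds because Theorems 3.4 and 3.5 bound the infimum over all hard $m$-rules.

For (b), condition on the directions. Let level $j$ have probability $P_j$, score distribution function $F_j$ and fitted threshold $\hat t_j$. Given $n_j$, the variable $F_j(\hat t_j)$ is $\mathrm{Beta}(k,n_j+1-k)$ with $k=\lceil\tau(n_j+1)\rceil$, or equals $1$ if $k=n_j+1$. Its mean $k/(n_j+1)$ is at least $\tau$, which proves marginal validity. Its mean and variance also give
$$\mathbb E\big[\,|F_j(\hat t_j)-\tau|\;\big|\;n_j\big]\le2/\sqrt{n_j+1}.$$

By convexity, the pinball loss at level $j$ exceeds that of the best constant by at most $|F_j(\hat t_j)-\tau|$. Since $\mathbb E(n_j+1)^{-1}\le1/(nP_j)$, the total expected excess is at most
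$$2\sum_j\sqrt{P_j/n}\le2\sqrt{J/n}=O(1/d)=o(\beta_d^{-2}).$$

The rules in both upper bounds above are functions of the level. So the output of Algorithm 1, viewed as an $m$-rule randomized by the directions and the data, is asymptotically optimal. For this rule, $D$ is the expected MSCE. Equations (1) and (2) finish the proof. ∎
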